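# THE PARALLEL COMPLEXITY OF THE FAST MARCHING EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsitsiklis showed that two discretizations of an isotropic trajectory optimization problem can be solved by imitating shortest path algorithms. Shortest paths can be found in polylogarithmic parallel time, and we ask whether the discretized equations share this property. We show that solving the first system, which is the one used by the fast marching method, to polynomially many bits is P-complete. This holds already in a planar maze with unit cost and one destination. We then consider both systems on a box with $n$ points in dimension $m=2$ or $3$, with nearly constant costs and polynomially many processors. Parallel time $\tilde O(n^{1/m})$ suffices for $O(n^{1/m})$ bits, and the exponent cannot be lowered unless the evaluation of arbitrary Boolean circuits admits a polynomial speedup. Accuracy $\varepsilon$ can be reached in time $\tilde O(1/\varepsilon)$. In three dimensions, however, no fixed positive power of the grid spacing can be reached in polylogarithmic time unless P is contained in polylogarithmic space. Finally, in exact arithmetic with square roots, the two planar systems require $n-\sqrt n$ and $\sqrt n-1$ parallel steps, respectively, on any number of processors.

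## 1. INTRODUCTION

A vehicle moving at unit speed must leave a region of $\Re^m$. It pays a position-dependent cost per unit time, and a terminal cost when it exits. Tsitsiklis [T] studied two discretizations of the Hamilton–Jacobi equation of this problem. Each is the Bellman equation of a Markov decision problem, because interpolation between grid points acts as a random transition. Nevertheless, he solved the first by a version of Dijkstra's algorithm and the second by a version of Dial's. The first system is also the one solved by the fast marching method [S].

For parallel computation, the two resemblances point in opposite directions. Markov decision problems are P-complete, whereas deterministic shortest path problems belong to NC [PT]. In [T], the Dijkstra-like algorithm is described as inherently serial. The Dial-like algorithm is implemented in parallel time $O(n^{1/m}\log n)$ on $n$ grid points, and it is noted that *this algorithm* cannot run much faster. But Dijkstra's algorithm is serial too, although its problem is not. Our question is whether the obstacle lies in the algorithms or in the equations.

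### Related research

Many parallel solvers have been developed, based on sweeping, domain decomposition and relaxed priority queues; see [CV, DGM, YS]. We know of no earlier lower bound on the parallel complexity of the equations.

The hardness proof in [PT] uses an arbitrary transition graph and does not apply to a planar grid. In fact, there is a reason to expect the planar case to be easy. The equations are monotone, so a planar front resembles a monotone planar circuit. Monotone planar Boolean circuits can be evaluated in NC [DK, Y], and they cannot make two signals cross [Mc]. Our planar constructions use no crossings. They store an entire computation in the differences between three numbers, which are repeated periodically along the front.

Several ingredients come from elsewhere. Computing on the digits of two real numbers with piecewise linear maps goes back to [Mo, KCG]. The periodic encoding was suggested by the embedding of planar dynamics in parabolic equations on a circle [SF]. The network in Lemma 6.2 is a standard interactive proof, in the manner of [FL, GKR]; such proofs were applied to Markov decision problems in [AAKMR]. Lower bounds on the exponent of the parallel time follow the viewpoint of [C], and the nesting depth of square roots was studied in [BFHT].

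### Summary of the paper

Section II defines the two systems and records simple upper bounds. Section III shows how three real registers can evaluate a Boolean circuit.

Section IV implements the registers in a planar maze. It proves that solving the first system to polynomially many bits is P-complete.

Section V implements them, for both systems, as a small perturbation of a plane wave. A circuit with $s$ gates needs a box of side only $O(s)$. Hence the exponent $1/m$ is optimal at an accuracy of $O(n^{1/m})$ bits, unless all circuits can be evaluated polynomially faster in parallel than in sequence.

Section VI treats low accuracy on a box with costs in $[1/2,2]$. It gives an algorithm with parallel time $\tilde O(1/\varepsilon)$, and a three-dimensional hardness result based on a reduction of quasi-polynomial size.

Section VII proves unconditional planar lower bounds in the exact arithmetic model of [T]. Section VIII discusses what remains open.

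## II. PROBLEM FORMULATION

Let $m\in\{2,3\}$, and let the grid spacing be 1. Let $S\subset\mathbb Z^m$ have $n$ points, and let $B$ consist of their neighbors outside $S$. We are given costs $g:S\to(0,\infty)$ and $f:B\to[0,\infty)$.

An *action* consists of a simplex with vertices $w_1,\dots,w_m$, taken from a fixed list, and a probability vector $\theta$. Its displacement is $d=\sum_i\theta_iw_i$. The equations are

$$V(x)=\min\Big[g(x)\|d\|+\sum_i\theta_iV(x+w_i)\Big]\quad(x\in S),\qquad V=f\ \text{ on }B,\tag{2.1}$$

where the minimum is over all actions. The two schemes of [T] use the following lists.

- The *axis scheme* uses the simplices with vertices $\pm e_1,\dots,\pm e_m$, one for each choice of signs.
- The *cube scheme* triangulates the boundary of $[-1,1]^m$. For $m=2$, each simplex joins the midpoint of a side to an end of that side. For $m=3$, it joins the center of a face, the midpoint of an edge of that face, and an end of that edge.

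In both cases $1/\sqrt m\le\|d\|\le\sqrt m$.

We use two facts from [T]. First, (2.1) has a unique solution. It is the optimal expected cost when an action costs $g(x)\|d\|$ and leads to $x+w_i$ with probability $\theta_i$, and $f$ is paid on reaching $B$. Second, an optimal action gives positive weight only to points with a strictly smaller value of $V$ (Lemmas 3.1, 5.1 and 5.2 of [T]).

Define the *slope* of a function $W$ by

$$DW(x)=\max\frac{W(x)-\sum_i\theta_iW(x+w_i)}{\|d\|}.$$

Equation (2.1) says that $DV=g$ on $S$. For the axis scheme, a positive slope is given by

$$DW(x)^2=\sum_{k=1}^m\big(W(x)-\min\{W(x+e_k),W(x-e_k)\}\big)_+^2.\tag{2.2}$$

In a *box problem*, $S=\Lambda\times\{1,\dots,N\}$ with $\Lambda=\{1,\dots,N\}^{m-1}$, so that $n=N^m$. We require $1/2\le g\le2$. We set $f=0$ on $\Lambda\times\{0\}$ and $f=3N$ on the rest of $B$. Thus the vehicle must reach the bottom of the box, and $V\le2N$ on $S$. On the unit cube with grid spacing $1/N$, the corresponding solution is $V/N$.

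Except in Section VII, data are rational, and a parallel algorithm is a uniform shared memory algorithm with polynomially many processors and words of logarithmic length. The notation $\tilde O$ hides factors polylogarithmic in the lengths of the input and output. The class NC corresponds to polylogarithmic parallel time, and is contained in polylogarithmic space.

A *circuit* of size $s$ is a list of $s$ NOR gates. Gate $k$ has a set $\mathrm{In}(k)$ of at most two earlier gates as inputs. Its value $\omega_k$ is 1 if no input has value 1, and is 0 otherwise. Computing $\omega_s$ is P-complete [GHR].

**Lemma 2.1:** For either scheme, $V$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length. For a box problem, this can be done in parallel time $\tilde O(N+b)$.

**Proof:** Use successive approximation, starting from a constant upper bound $U$ on $V$. Each update takes a bounded number of arithmetic operations, comparisons and square roots [T, Section 5 and Appendix]. The iteration is monotone and nonexpansive in the maximum norm, so rounding errors at most add up.

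Let $X_t$ be the optimally controlled chain, and let $\pi_k$ be the probability that $X_k\in S$. Without rounding, the error after $k$ iterations lies between 0 and $U\pi_k$. Since $V(X_t)$ decreases strictly, $\pi_n=0$. This proves the first claim.

In a box problem, while $X_t\in S$, the decrement $\Delta=V(X_t)-V(X_{t+1})$ lies in $[0,2\sqrt m]$ and has conditional mean at least $1/(2\sqrt m)$. Hence $E[e^{-\Delta}\mid X_t]\le1-c$ for a constant $c>0$. It follows that $\pi_k\le e^{2N}(1-c)^k$, so $O(N+b)$ iterations suffice. **Q.E.D.**

An exponential change of variables is used similarly in [MM].

## III. EVALUATING A CIRCUIT WITH THREE REGISTERS

Consider a machine with real registers $u_0,u_1,u_2$, initially zero, and two kinds of instructions. A *shift* adds a given constant to each register. A *relaxation* of register $i$ performs

$$u_i\leftarrow\tfrac12\Big(u_i+\min_{k\ne i}u_k\Big).$$

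If the registers are repeated periodically along a line, the two other registers are the left and right neighbors of $u_i$. The machine therefore needs no crossing wires. Its instructions are monotone in the registers, but not in their differences.

**Lemma 3.1:** There is a constant $C$ such that, from a circuit of size $s$, we can construct in NC a program with the following properties.

(a) It has at most $Cs$ instructions. Its shifts are integer multiples of $2^{-Cs}$ and have absolute value at most $C$.

(b) The registers always differ by at most $C$.

(c) At the end, $u_1-u_0\ge2^{-Cs}$ if $\omega_s=1$, and $u_1-u_0\le-2^{-Cs}$ if $\omega_s=0$.

**Proof:** If a bound on the differences is known, we can *average $u_i$ with $u_k$*, that is, perform $u_i\leftarrow(u_i+u_k)/2$. To do so, raise the third register by the bound, relax $u_i$, and lower the third register again.

Write $u_1-u_0=\rho\xi$ and $u_2-u_0=\rho\zeta$, where the scale $\rho$ is a known power of $1/2$, initially 1. The following moves leave $\zeta$ unchanged.

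| Instructions | New scale | Effect |
|---|---|---|
| shift $u_1$ by $\rho t$ | $\rho$ | $\xi\leftarrow\xi+t$ |
| average $u_1$ with $u_0$ | $\rho$ | $\xi\leftarrow\xi/2$ |
| average $u_2$ with $u_0$ | $\rho/2$ | $\xi\leftarrow2\xi$ |
| average $u_1$ with $u_2$, then $u_2$ with $u_0$ | $\rho/2$ | $\xi\leftarrow\xi+\zeta$ |
| average $u_0$ with $u_2$, then $u_1$ with $u_0$ | $\rho/2$ | $\xi\leftarrow\xi-\zeta/2$ |
| relax $u_1$, then average $u_2$ with $u_0$ | $\rho/2$ | $\xi\leftarrow\xi+\min\{0,\zeta\}$ |

By symmetry, the same moves are available with $\xi$ and $\zeta$ interchanged.

The sequence $\xi\leftarrow\xi+\zeta$, $\zeta\leftarrow\zeta-\xi$, $\xi\leftarrow\xi+\zeta$ maps $(\xi,\zeta)$ to $(\zeta,-\xi)$. Performing it twice negates both variables. The last move of the table, preceded and followed by this negation, gives $\xi\leftarrow\xi+\zeta_+$. We also obtain $\xi\leftarrow\xi-\zeta_+$, because $-\zeta_+=\min\{0,\zeta\}-\zeta$.

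Using shifts, we can therefore add $\pm(\zeta-t)_+$ to $\xi$, or $\pm(\xi-t)_+$ to $\zeta$, with $O(1)$ instructions. In particular, we can add to either variable the value at the other variable of

$$\varphi(t)=2\big[(t-\tfrac12)_+-(t-1)_++(t-\tfrac32)_+-(t-2)_+\big]$$

or its negative, or of

$$\psi_c(t)=c-(t-\tfrac12)_++(t-\tfrac12-c)_+,\qquad0\le c\le\tfrac12.$$

On $[a,a+\frac12]$, for $a=0,1,2$, we have $\varphi=a$. The function $\psi_c$ equals $c$ on the first of these intervals and vanishes on the other two.

Put $\mathrm{In}(s+1)=\{s\}$. Let $a_l^k\in\{0,1,2\}$ be the number of gates $i\le k$ in $\mathrm{In}(l)$ with $\omega_i=1$. After processing $k$ gates, we will have

$$\xi=\sum_{l=k+1}^{s+1}a_l^k\,8^{k-l},\qquad0\le\zeta\le\tfrac12.\tag{3.1}$$

This holds for $k=0$. To process gate $k$, let $c=\sum_{l:\,k\in\mathrm{In}(l)}8^{k-l}\le1/7$, and perform

$$\xi\leftarrow8\xi,\qquad\zeta\leftarrow\zeta+\varphi(\xi),\qquad\xi\leftarrow\xi-\varphi(\zeta)+\psi_c(\zeta),\qquad\zeta\leftarrow\zeta/8.$$

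The first step gives $\xi=a+r$, where $a=a_k^{k-1}$ and $r=\sum_{l>k}a_l^{k-1}8^{k-l}\le2/7$. The second places $\zeta$ in $[a,a+\frac12]$. Since $\omega_k=1$ exactly when $a=0$, the third gives $\xi=r+\omega_kc$. The fourth gives $\zeta\le5/16$. Thus (3.1) is maintained.

At the end $\xi=\omega_s/8$, and we subtract $1/16$.

Every gate uses the same bounded sequence of moves, with bounded constants, starting from $\xi,\zeta\in[0,\frac12]$. Hence $\xi$ and $\zeta$ stay below an absolute constant in magnitude. This supplies the bound needed for averaging. Every gate also multiplies $\rho$ by the same power of $1/2$, so the instructions for different gates can be written down independently. **Q.E.D.**

## IV. PLANAR MAZES

In this section $m=2$, and we use the axis scheme. A *maze* is an instance, given as a binary array, in which $g\equiv1$, one point of $B$ is a destination with $f=0$, and all other points of $B$ are obstacles with $f=n$.

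We build a maze from five tiles. The tile MIN consists of the points $(i,0)$ with $|i|\le4$ and the points $(0,j)$ with $0\le j\le4$. Its inputs are $(-4,0)$ and $(4,0)$, and its output is $(0,4)$. The other tiles remove one point, and may add the *bypass* $(-2,1),(-2,2),(-1,2)$.

```
       MIN                  AVG                 LEFT*
. . . . o . . . .    . . . . o . . . .    . . . . o . . . .
. . . . o . . . .    . . . . o . . . .    . . . . o . . . .
. . . . o . . . .    . . o o o . . . .    . . o o o . . . .
. . . . o . . . .    . . o . o . . . .    . . o . o . . . .
o o o o o o o o o    o o o . o o o o o    o o o o o . o o o
```

Figure 4.1. Three of the tiles. Dots are obstacles.

Suppose that the left and right inputs have values $a$ and $a'$, with $|a-a'|<1$. Put $\delta=1-1/\sqrt2$ and

$$G(a,a')=\tfrac12(a+a')+\tfrac12\sqrt{2-(a-a')^2}-\tfrac1{\sqrt2}.$$

The outputs are as follows.

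| Tile | Point removed | Bypass | Output minus 8 |
|---|---|---|---|
| MIN | none | no | $\min\{a,a'\}$ |
| LEFT | $(1,0)$ | no | $a$ |
| RIGHT | $(-1,0)$ | no | $a'$ |
| AVG | $(-1,0)$ | yes | $G(a,a')-\delta$ |
| LEFT\* | $(1,0)$ | yes | $a-\delta$ |

To verify the table, let the values increase by 1 along each corridor leading away from the inputs. In MIN, assign $\min\{a,a'\}+4$ to $(0,0)$. In a tile with a bypass, two corridors meet at $(0,2)$ at a right angle. In AVG, their last values are $a+5$ and $a'+5$, and we assign $G(a,a')+5+1/\sqrt2$ to that point. In LEFT\*, both are $a+5$, and we use $G(a,a)=a$. By (2.2), the slope is 1 at every point. Uniqueness then shows that this assignment gives the solution of (2.1) in any maze assembled as below.

We also note that

$$0\le\tfrac12(a+a')-G(a,a')\le\tfrac14(a-a')^2.\tag{4.1}$$

Arrange the tiles in horizontal *stages*. The tile at *position* $i$ of stage $t$ is translated by $(4i,4t)$. Positions in one stage have the same parity, which alternates with $t$. The inputs of position $i$ are then the outputs of positions $i-1$ and $i+1$ in the preceding stage. Different tiles touch only at these shared points.

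For the moment, let the stages be infinite. We disregard constants common to a whole stage, and keep register $u_{p\bmod3}$, written $u_p$, at position $4p$. Tiles that we do not specify are LEFT. We scale the program of Lemma 3.1 by a small factor $\eta$, so that the registers differ by $O(\eta)$.

*Relaxation.* We use four stages.

1. Copy $u_p$ to positions $4p\pm1$.
2. Use LEFT\* at $4p$ and AVG at $4p+2$. These positions now hold $u_p$ and $G(u_p,u_{p+1})$.
3. If register $p$ is to be relaxed, copy positions $4p\pm2$ to $4p\pm1$, respectively. Otherwise, copy position $4p$ to both.
4. Use MIN at $4p$.

By (4.1), this performs a relaxation with error $O(\eta^2)$.

*Shifts.* The maze has to generate its own small constants. Define $\epsilon_0=\delta$ and $\epsilon_{k+1}=G(\epsilon_k,0)$. By (4.1), the ratio $2\epsilon_{k+1}/\epsilon_k$ lies in $[1-\epsilon_k/2,1]$. Consequently, there is a constant $\kappa>0$ such that

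$$\epsilon_k=\kappa2^{-k}+O(4^{-k}).\tag{4.2}$$

We can add $\epsilon_k$ to any chosen registers as follows.

1. Copy $u_p$ to $4p\pm1$. Then use RIGHT at $4p-2$ and LEFT\* at $4p$. These two positions now hold $u_p+\epsilon_0$ and $u_p$.
2. Repeat the following pair of stages $k$ times. Use AVG at $4p-1$ and LEFT\* at $4p+1$; then use RIGHT at $4p-2$ and at $4p$. The two positions now hold $u_p+\epsilon_k$ and $u_p$.
3. Copy the desired one of these values to $4p-1$, and from there to $4p$.

Throughout these constructions, values in one stage differ by at most $\delta+O(\eta)<1$, as required.

Choose $\eta=\kappa2^{-L}$, where $L$ is a large constant multiple of $s$. The construction does not need the value of $\kappa$. After adding a common constant, we may assume that all shifts are nonnegative. By binary expansion, each scaled shift of a register is a sum of $O(s)$ distinct terms $\kappa2^{-k}$, with $L-O(1)\le k\le L+Cs$. By (4.2), it can be performed in $O(s^2)$ stages with error $O(\eta^2)$.

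The instructions are nonexpansive in the maximum norm and commute with the addition of a common constant. By induction, the total error is $O(s\eta^2)$. For our choice of $L$, this is smaller than $\eta2^{-Cs}/4$. The whole program takes $O(s^3)$ stages.

It remains to make the maze finite. Starting at the destination, build a triangle of LEFT and RIGHT tiles, omitting any arm that leads to a missing input. After $Z$ stages, we have $Z+1$ equal outputs. From then on, retain only tiles whose two inputs are present. Each stage loses one tile, and the retained tiles have the same outputs as in the infinite arrangement. A suitable $Z=O(s^3)$ leaves copies of $u_0$ and $u_1$ in the last stage.

Together with Lemma 2.1, this proves our first result.

**Theorem 4.1:** Consider the axis scheme in the plane. Given a maze and an integer $b$ in unary, computing $V$ to within $2^{-b}$ is P-complete under NC reductions. It is already P-hard to decide which of two given points has the larger value, under the promise that the values differ by at least $2^{-b}$.

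## V. NEARLY CONSTANT COSTS

We now remove the obstacles, treat both schemes, and make the side of the grid linear in the size of the circuit. We use a more general kind of program, which will also be needed in Section VI.

The program acts on an array $v:\Lambda\to\Re$, initially zero. A *shift* adds a given array to $v$. A *relaxation* specifies a set $I\subset\Lambda$ and a weight $\lambda\in\{\frac12,1\}$.

The *free neighbors* of $p\in I$ are the points $p\pm e_k$ in $\Lambda\setminus I$. Every $p\in I$ must have at least one. We call $p$ *regular* if all of them lie on one coordinate line through $p$. At a regular point, the relaxation performs

$$v(p)\leftarrow(1-\lambda)v(p)+\lambda\min\{v(q):q\text{ is a free neighbor of }p\}.$$

At any other point of $I$, it produces an unspecified number between the least and greatest values of $v$ at that point and its free neighbors. Points outside $I$ are unchanged.

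**Lemma 5.1:** Fix $m$, a scheme, and $\gamma\in(0,\frac12)$. There are constants $C_1,\eta_0>0$ with the following property. Suppose that a program has shifts of absolute value at most 1, and always keeps $\max v-\min v\le1$. Suppose that it has $T_1$ relaxations of weight 1 and $T_0$ other instructions. Let $0<\eta\le\eta_0$ and $N\ge C_1(T_0+T_1\log(1/\eta))$.

Then we can construct in NC a box problem, with $O(\log(1/\eta))$-bit costs in $[1-\gamma,1+\gamma]$, such that

$$|V(p,N)-N-\eta v(p)|\le C_1N\eta^2,\qquad p\in\Lambda,\tag{5.1}$$

where $v$ is a possible final array of the program.

**Proof:** We will define $W(p,j)=j+z_j(p)$ on $S$, with $z_0=0$ and $W=f$ on $B$. The arrays $z_j$ record an execution of the program. We will show that $DW=g+O(\eta^2)$ for costs $g$ that can be written down *without* executing it.

This suffices. The function $W$ solves (2.1) with costs $DW$, and the solution is monotone and positively homogeneous in $(g,f)$. Therefore $W=(1+O(\eta^2))V$, which gives (5.1).

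Fix a large integer $K$, depending on $\gamma$. Each $z_j$ will have the form $\beta1_I+\eta u$, where $\max u-\min u\le1$, the number $\beta$ lies in $[1/(2K+1),1/(K-1)]$, and $I$ is empty or is the set of a relaxation. We take $\eta_0\le1/(20K+10)$, so that $\eta\le\beta/10$. For large $K$, the values of any three consecutive arrays $z_j$ will lie in an interval of length $1/10$.

*Step 1: the slope.* Let $a=1+z_j(p)-z_{j-1}(p)$. Let $z=z_j$ for the axis scheme and $z=z_{j-1}$ for the cube scheme, and write $z=\beta1_I+\eta u$. We claim that

$$DW(p,j)^2=a^2+1_I(p)\,\nu\big[\beta^2+2\beta\eta\,(u(p)-\mu)\big]+O(\eta^2).\tag{5.2}$$

For the axis scheme, $\nu$ is the number of coordinate lines through $p$ that contain a free neighbor. On each such line, take the least value of $u$ at a free neighbor, and let $\mu$ be the mean of these values. Then (5.2) follows directly from (2.2).

For the cube scheme, $\nu=1$, and $\mu$ is the least value of $u$ at a free neighbor. To prove (5.2), note that the numerator in the definition of $DW$ is at most $-d_m+1/10$. Actions outside the bottom face of the cube thus give a quotient of at most $1/\sqrt2+1/10<a$.

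A point of the bottom face has the form $(ty,-1)$, where $0\le t\le1$ and $y$ lies on the boundary of $[-1,1]^{m-1}$. Its quotient is

$$\frac{a+t\|y\|\sigma(y)}{\sqrt{1+t^2\|y\|^2}},\qquad\sigma(y)=\frac{z(p)-z(p+y)}{\|y\|}\le\frac1{10}.$$

Here $z$ is interpolated linearly. Outside $\Lambda$, it takes the large value dictated by $f=3N$. Maximizing over $t$ gives

$$DW(p,j)^2=a^2+\max_y\sigma(y)_+^2.\tag{5.3}$$

If $p\notin I$, then $\sigma\le\eta$, and (5.2) follows. For $m=2$ and $p\in I$, it follows by taking $y=\pm1$.

For $m=3$ and $p\in I$, consider the segment from an axis neighbor $q$ of $p$ to a diagonal neighbor $q'$. On this segment,

$$\sigma=\frac{z(p)-z(q)+t'(z(q)-z(q'))}{\sqrt{1+t'^2}},\qquad0\le t'\le1.$$

If $q$ is free, then $z(q)-z(q')\le\eta$, so the largest value of $\sigma_+^2$ is $(z(p)-z(q))^2+O(\eta^2)$. If $q$ is not free, then $\sigma\le\eta+\beta/\sqrt2<\beta-\eta$, so this segment does not attain the maximum. This proves (5.2).

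*Step 2: shifts.* Suppose that $z_{j-1}=\eta v$. To add the array $c$, set $z_j=\eta(v+c)$ and $g(p,j)=1+\eta c(p)$. By (5.2), the slope is $g+O(\eta^2)$.

*Step 3: partial relaxations.* Suppose again that $z_{j-1}=\eta v$, and let $K<\ell\le2K$. We use two layers to replace $v$ by an array $v'$, which equals $v-\tau(v-\mu)$ on $I$ and $v$ elsewhere. We will have $\tau=1/\ell$ at regular points and $1/\ell\le\tau<1$ at the others. Since free neighbors lie outside $I$, the number $\mu$ is the same for $v$ and $v'$.

For the axis scheme, take

$$\beta=\frac1{\ell-2},\qquad\tau=\frac{\nu\beta}{1+\beta+\nu\beta},\qquad z_j=\beta1_I+\eta v',\qquad z_{j+1}=\eta v'.$$

On $I$, the squared slope in layer $j$ is

$$(1+\beta)^2+\nu\beta^2+2\eta\big[(1+\beta)(v'-v)+\nu\beta(v'-\mu)\big]+O(\eta^2).$$

The bracket vanishes by the choice of $\tau$. In layer $j+1$, the squared slope is $(1-\beta)^2+O(\eta^2)$.

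For the cube scheme, take

$$\beta=\frac1{\ell+1},\qquad\tau=\frac\beta{1-\beta},\qquad z_j=\beta1_I+\eta v,\qquad z_{j+1}=\eta v'.$$

On $I$, the squared slope in layer $j$ is $(1+\beta)^2+O(\eta^2)$. In layer $j+1$, it is

$$(1-\beta)^2+\beta^2+2\eta\big[(1-\beta)(v'-v)+\beta(v-\mu)\big]+O(\eta^2),$$

and the bracket again vanishes.

For both schemes, the slope outside $I$ is $1+O(\eta^2)$. We define $g$ to be the square root of the leading term, rounded with error $O(\eta^2)$. It does not depend on $v$, and it lies in $[1-\gamma,1+\gamma]$ when $K$ is large.

*Step 4: assembly.* Since $\prod_{\ell=K+1}^{2K}(1-1/\ell)=\frac12$, these $K$ partial relaxations give a relaxation of weight $\frac12$. For weight 1, repeat them $\lceil\log_2(1/\eta)\rceil$ times, so that $|v-\mu|\le\eta$ on $I$. One more layer, with $g=1$, then sets $v=\mu$ on $I$, with slope error $O(\eta^2)$. Fill any remaining layers with zero shifts. **Q.E.D.**

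We apply the lemma to the program of Lemma 3.1, storing $u_{p_1\bmod3}$ at $p$. Relaxing register $i$ means relaxing $I=\{p:p_1\equiv i\pmod3\}$ with weight $\frac12$. Every point of this set is regular.

Periodicity can fail at $p_1=1$ and $p_1=N$, but the discrepancy moves by at most one point per instruction. If $N$ is a large constant multiple of $s$, the middle of the array therefore follows the program exactly. All entries are $O(s)$, so dividing the shifts by a suitable $O(s)$ factor meets the hypotheses of Lemma 5.1. Finally, take $\eta=2^{-L}$, with $L$ a large constant multiple of $s$. The error in (5.1) is then smaller than a quarter of the final signal. We have proved the following.

**Theorem 5.1:** Fix $m\in\{2,3\}$, either scheme, and $\gamma\in(0,\frac12)$. From a circuit of size $s$, we can construct in NC a box problem and two adjacent points $x,x'$ with these properties. The side is $N=O(s)$, the costs have $O(s)$ bits and lie in $[1-\gamma,1+\gamma]$, and

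$$(2\omega_s-1)\big(V(x)-V(x')\big)\ge2^{-O(s)}.$$

**Corollary 5.1:** Box problems with $O(N)$-bit costs in $[1-\gamma,1+\gamma]$ can be solved to $O(N)$ bits in parallel time $\tilde O(n^{1/m})$. If this can be done in parallel time $O(n^{1/m-\alpha})$ for some $0<\alpha<1/m$, then every circuit of size $s$ can be evaluated in parallel time $O(s^{1-m\alpha})$.

**Proof:** Combine Lemma 2.1 and Theorem 5.1. **Q.E.D.**

A multitape Turing machine running for $t$ steps can be simulated by a uniform circuit of size $O(t\log t)$ [PF]. Thus, such an improvement would give a polynomial parallel speedup, with polynomially many processors, for all these machines.

## VI. LOW ACCURACY

The preceding reductions use exponentially small signals. We now examine accuracies closer to those of numerical practice.

### An algorithm

Consider a box problem, and let the vehicle remain stationary at no cost after reaching $B$. For an integer $k\ge1$, let $L_k(x,y)$ be the least expected travel cost of a policy that starts at $x\in S$ and is at $y$ after $k$ steps *with probability one*. Set $L_k(x,y)=\infty$ if there is no such policy.

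Regard these numbers as arc lengths in a deterministic graph. Let $V_k(x)$ be the least sum of the length of a path from $x$ to $B$ and the terminal cost at its end.

**Lemma 6.1:** For $1\le k\le N$, we have $V\le V_k\le V+O\big(\frac Nk\log(2k+1)\big)$.

**Proof:** The first inequality follows from $V(x)\le L_k(x,y)+V(y)$.

For the second, let $X_t$ be the optimal chain starting at $x$, and put $Y=X_k$. Conditioned on $Y=y$, the chain is still Markov, with time-dependent transition probabilities $\theta'$. These are supported on the same simplex as the original probabilities $\theta$. They therefore define a policy admissible in the definition of $L_k(x,y)$.

Fix $t<k$ and a state $X_t\in S$, and let $d$ and $d'$ be the displacements under $\theta$ and $\theta'$. Averaging over $Y$, we have $E[d']=d$. The inequality $\|d'\|\le(\|d'\|^2+\|d\|^2)/(2\|d\|)$ gives

$$E\|d'\|-\|d\|\le\frac{E\|d'-d\|^2}{2\|d\|}\le\frac{m^{3/2}}2E\|\theta'-\theta\|_1^2\le m^{3/2}E\big[\mathrm{KL}(\theta'\,\|\,\theta)\big].$$

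The last step is Pinsker's inequality. Averaged also over $X_t$, the divergence is the conditional mutual information of $X_{t+1}$ and $Y$. By the Markov property, this equals $H(Y\mid X_t)-H(Y\mid X_{t+1})$, where $H$ denotes entropy. The sum over $t<k$ is $H(Y)\le m\log(2k+1)$.

Thus $E[L_k(x,Y)]$ exceeds the expected travel cost of the first $k$ optimal steps by $O(\log(2k+1))$.

Apply this estimate to each arc of the random path $X_0,X_k,X_{2k},\dots$. Each step in $S$ costs at least $1/(2\sqrt m)$, and $V\le2N$. The expected number of arcs is therefore $O(N/k)$. A shortest path costs no more than the expected cost of this random path. **Q.E.D.**

For all $y$ simultaneously, $L_k(\cdot,y)$ is computed by $k$ dynamic programming iterations, starting from 0 at $y$ and $\infty$ elsewhere. Repeated min-plus squaring then gives $V_k$ in polylogarithmic time. Choose $k$ to be a large constant multiple of $\varepsilon^{-1}\log(1/\varepsilon)$. If this exceeds $N$, use Lemma 2.1 instead.

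**Theorem 6.1:** For either scheme, every box problem, and $0<\varepsilon<\frac12$, the function $V/N$ can be computed to within $\varepsilon$ in parallel time $\tilde O(1/\varepsilon)$.

No smoothness of $g$ is required. In particular, accuracy $1/(\log n)^{O(1)}$ is attainable in NC.

### A lower bound in three dimensions

An *averaging network* is a list of nodes. Each node is 0, 1, the minimum of two earlier nodes, or their mean. The last node is the output.

**Lemma 6.2:** From a circuit of size $s\ge2$, we can construct in polylogarithmic space an averaging network of size $2^{O(\log^2s)}$ whose output is 0 if $\omega_s=1$, and at least $\frac12$ otherwise.

**Proof:** Identify the gates with distinct points of $\{0,1\}^\ell$, where $\ell=\lceil\log_2s\rceil$. Let $\mathbb F$ be a field of characteristic two with $4\ell s\le|\mathbb F|<8\ell s$. Let $\chi_k$ be the multilinear polynomial that is 1 at gate $k$ and 0 on the rest of $\{0,1\}^\ell$. The polynomials $P_k=\sum_{i\le k}\omega_i\chi_i$ satisfy

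$$P_k(z)=P_{k-1}(z)+\chi_k(z)\prod_{i\in\mathrm{In}(k)}(1-P_{k-1}(i)).$$

For each $k$ and $z\in\mathbb F^\ell$, interpolate a curve $\Gamma$ of degree at most 2 with $\Gamma(0)=z$ and $\Gamma(t_i)=i$ for $i\in\mathrm{In}(k)$. Here the $t_i$ are distinct nonzero elements of $\mathbb F$.

Let $A_0(z,w)$ be 0 if $w=0$ and 1 otherwise. Define

$$A_k(z,w)=\min_Q\frac1{|\mathbb F|}\sum_{t\in\mathbb F}A_{k-1}(\Gamma(t),Q(t)),$$

where $Q$ ranges over the polynomials of degree at most $2\ell$ satisfying $w=Q(0)+\chi_k(z)\prod_i(1-Q(t_i))$.

If $w=P_k(z)$, then $Q=P_{k-1}\circ\Gamma$ is allowed, and induction gives $A_k(z,w)=0$. Otherwise, every allowed $Q$ differs from $P_{k-1}\circ\Gamma$, and agrees with it at no more than $2\ell$ points. Induction then gives $A_k(z,w)\ge(1-2\ell/|\mathbb F|)^k\ge\frac12$.

The output is $A_s(s,1)$. Since $|\mathbb F|$ is a power of two, the means, like the minima, can be expanded into binary trees. The size is $s|\mathbb F|^{O(\ell)}$, and all connections can be listed in polylogarithmic space. **Q.E.D.**

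Let $m=3$, and consider a network with $M$ nodes and output $A\in[0,1]$. Let $N$ be a multiple of $6M+6$, and divide $\Lambda$ into squares of side $6M+6$. All squares execute the same instructions simultaneously, in local coordinates. We describe a *round* that changes a constant array $v\equiv r$ into $v\equiv r+A$.

Let $e,e'$ be perpendicular axis directions, and relax the three points $p,p\pm e'$. The point $p$ is regular, and with weight 1 it receives $\min\{v(p-e),v(p+e)\}$. The points $p\pm e'$ are spoiled, but their values remain in the current range of $v$.

Suppose that all values lie in $[r,r+1]$, and that we raise $v(p+e)$ by 1 before this relaxation and lower it afterwards. With weight 1, we copy $v(p-e)$ to $p$. With weight $\frac12$, we average $v(p)$ with $v(p-e)$. All values again lie in $[r,r+1]$, because $p+e$ is not adjacent to either spoiled point.

Store node $i$, plus $r$, at $(6i,3)$, and process the nodes in order. A constant node needs only a shift. For any other node, copy each operand step by step up to row 6, along that row, and down to one of the points $(6i\pm1,3)$. This spoils neither the storage point of another node nor an operand already delivered. Then form the minimum at $(6i,3)$, or form the mean by copying one operand and averaging with the other.

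When the output is ready, add 1 everywhere except at the output point of each square. The value $r+A$ is now the minimum of the array. Relax whole columns with weight 1, one column per square at a time, moving away from the output column on each side. All points of these columns are regular, and row 3 of every square becomes $r+A$. Doing the same with whole rows makes the entire array equal to $r+A$.

A round has $O(M^2)$ instructions and keeps $\max v-\min v\le2$. Halve all shifts, and apply Lemma 5.1 with $\eta=M^{-3}$, padding the network if necessary so that $M$ is large. A round occupies at most $J=O(M^2\log M)$ layers. With $N\ge M^3$ and $R=\lfloor N/J\rfloor$ rounds, we obtain

$$\frac{V(p,N)}N=1+\frac{\eta RA}{2N}+O(M^{-6}).$$

The middle term is zero if $A=0$, and is $\Omega(M^{-5}/\log M)$ if $A\ge\frac12$.

Given $\alpha>0$, choose $N$ polynomial in $M$ with $N^{-\alpha}\le M^{-6}$. An approximation with error $N^{-\alpha}$ then distinguishes the two cases. For the network of Lemma 6.2, we have $\log N=O(\log^2s)$, and the whole construction takes space polylogarithmic in $s$. This proves the following.

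**Theorem 6.2:** Fix $m=3$, either scheme, $\gamma\in(0,\frac12)$ and $\alpha>0$. Suppose that $V(x)/N$ can be computed to within $N^{-\alpha}$ in NC, for all box problems with $O(\log N)$-bit costs in $[1-\gamma,1+\gamma]$. Then every problem in P can be solved in polylogarithmic space.

## VII. EXACT ARITHMETIC

The running times in [T] count exact operations on real numbers, including square roots. In this model we can dispense with complexity assumptions. We allow rational constants, the four arithmetic operations, comparisons and square roots, each in unit time, on any number of processors.

**Theorem 7.1:** Fix $m=2$ and $\gamma\in(0,\frac12)$. An algorithm that exactly solves all box problems with real costs in $[1-\gamma,1+\gamma]$ needs at least $n-\sqrt n$ parallel steps for the axis scheme, and at least $\sqrt n-1$ for the cube scheme.

**Proof:** We choose $V$ first, and set $g=DV$. For the cube scheme, choose $V(i,j)$ very close to $j+\epsilon i$. For the axis scheme, do the same in odd rows, and choose $V(i,j)$ very close to $j+\epsilon(N+1-i)$ in even rows. If $\epsilon>0$ is small enough, then $|g-1|\le\gamma$.

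Choose the $n$ values of $V$ to be algebraically independent over $\mathbb Q$. They are algebraic over the $n$ values of $g$, which are therefore independent as well.

By (2.2) and (5.3), each value $V(x)$ is either the value below $x$ plus $g(x)$, or is obtained from two earlier values $a,b$ as follows:

$$\begin{aligned}\text{axis scheme:}\quad&V(x)=\tfrac12(a+b)+r,&&r=\tfrac12\sqrt{2g(x)^2-(a-b)^2};\\ \text{cube scheme:}\quad&V(x)=a+r,&&r=\sqrt{g(x)^2-(a-b)^2}.\end{aligned}\tag{7.1}$$

For the axis scheme, (7.1) applies at every point except the one with the least value in each row. There $a$ is the value of the preceding point in the row, and $b$ is the value below $x$. For the cube scheme, (7.1) applies at $(i,j)$ when $i,j\ge2$, with $a=V(i,j-1)$ and $b=V(i-1,j-1)$.

Let $F_0=\mathbb Q(g)$, and obtain $F_{t+1}$ by adjoining to $F_t$ the square roots of all its elements. After $t$ parallel steps, every computed number belongs to $F_t$. If $\phi$ is an automorphism of the algebraic closure that fixes $F_0$, then $\phi^{2^t}$ fixes $F_t$, by induction on $t$. We construct a $\phi$ for which a large power of this form still moves a value of $V$.

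Process the grid points in order of increasing $V$. At each point $x$, extend $\phi$ from the algebraic closure $E$ of the field generated by the earlier costs to the algebraic closure of $E(g(x))$, keeping $g(x)$ fixed.

Suppose that (7.1) applies at $x$, and that the orbit of $(a-b)^2$ has exactly $q$ elements. The $q$ corresponding radicands are squarefree, pairwise coprime polynomials in the transcendental element $g(x)$. Their square roots therefore generate an extension of $E(g(x))$ of degree $2^q$. We may permute these roots cyclically with any choice of signs. In particular, we can arrange that

$$\phi^q(r)=-r.\tag{7.2}$$

We make this choice at the following points $y_1,\dots,y_T$. For the axis scheme, they are all the points where (7.1) applies, in order, and $T=N(N-1)$. For the cube scheme, $y_t=(N,t+1)$ and $T=N-1$. In both cases, the values $a,b$ used at $y_t$ belong to $F_{t-1}$.

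We claim that $q=2^{t-1}$ at $y_t$. This is clear for $t=1$. Assume it for $t$, and let $a',b'$ be the values used at $y_{t+1}$. They belong to $F_t$, so it suffices to show that $\phi^q(a'-b')\ne\pm(a'-b')$.

For the axis scheme, both $a'-V(y_t)$ and $b'$ belong to $F_{t-1}$. By (7.2),

$$\phi^q(a'-b')=a'-b'-2r.$$

Equality with $\pm(a'-b')$ would require $r=0$ or $r=a'-b'$. Both are impossible: as a linear form in the independent values of $V$, the number $r=V(y_t)-(a+b)/2$ has a noninteger coefficient.

For the cube scheme, $\phi^q(a')=2a-a'$, where $a=V(N,t)$. Moreover, $\phi^q(b')$ is either $b'$ or $2V(N-1,t)-b'$. Thus $a$ has coefficient 2 in $\phi^q(a'-b')$ and coefficient 0 in $a'-b'$. This proves the claim.

By (7.2), the automorphism $\phi^{2^{T-1}}$ moves $V(y_T)$. Hence $V(y_T)\notin F_{T-1}$, and at least $T$ steps are needed. **Q.E.D.**

Both bounds are within a logarithmic factor of the algorithms in [T], which take serial time $O(n\log n)$ for the axis scheme and parallel time $O(\sqrt n\log n)$ for the cube scheme. For exact computation, then, the change of discretization in [T] is necessary for any substantial parallel speedup. By Lemma 2.1, this separation between the schemes disappears on box problems when only $O(\sqrt n)$ bits are requested.

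## VIII. DISCUSSION

The discretized equations can be solved serially almost as fast as a shortest path problem, but at high accuracy they have the parallel complexity of a general Markov decision problem. The difference comes from interpolation, which is also what removes the directional bias of a grid graph. Minima and delays alone would give a shortest path problem. Adding averages of adjacent values is enough to evaluate any circuit, even in the plane.

All of our lower bounds concern the discrete equations. The hard instances vary at the scale of the grid, and we make no claim about the continuous problem with smooth data.

The main question left open is the planar problem at an accuracy of $O(\log n)$ bits. Our planar reductions need polynomially many bits, Theorem 6.2 needs a third dimension, and Theorem 6.1 gives polylogarithmic time only for $O(\log\log n)$ bits. We also do not know whether Theorem 4.1 holds for the cube scheme.
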